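\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\bm{I}}
\newcommand{\A}{\bm{A}}
\newcommand{\B}{\bm{B}}
\newcommand{\Hess}{\bm{H}}
\newcommand{\param}{\bm{\theta}}
\newcommand{\dt}{\Delta t}
\newcommand{\op}{\mathcal{L}}
\newcommand{\tilr}{\tilde{r}}

\title{A short convergence proof for RSAV-based optimization\\ via a linear bound on the energy deviation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Sagawa, Furihata, and Miyatake for the relaxed scalar auxiliary variable (RSAV) scheme with a general positive semidefinite operator. The main difficulty in that theorem is to keep the auxiliary variable away from zero. We do this with one linear inequality, proved by induction from the descent estimate for gradient methods. Monotonicity of the objective, decay of the gradient and, under the Polyak--\L{}ojasiewicz (PL) condition, convergence to a minimizer with the original linear rate then follow in a few lines. The argument also shows that the more restrictive of the two step size conditions in the original theorem can be dropped.
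\end{abstract}

\section{Introduction}
\label{sec:introduction}

We are concerned with the problem
\begin{equation*}
    \min_{\param\in\R^d} f(\param)
\end{equation*}
for a differentiable function $f$ that attains its minimum value $f_\ast$. The scalar auxiliary variable (SAV) approach~\cite{sav} discretizes the gradient flow of $f$ together with a scalar $r_n$ that approximates $\sqrt{f(\param_n)+C}$, in such a way that $r_n$ is nonincreasing for every step size. Its relaxed variant, RSAV~\cite{relax,sav_opt}, moves $r_n$ back toward $\sqrt{f(\param_n)+C}$ after each step. In both schemes the length of a step is proportional to the auxiliary variable. A convergence proof must therefore rule out that this variable decays to zero and stalls the iteration.

Sagawa, Furihata, and Miyatake~\cite[Theorem~4.5]{source} proved that RSAV with any uniformly bounded positive semidefinite operator converges for small step sizes, linearly so under the PL condition. Their guarantee for the Nystr\"om-enhanced method N-RSAV rests on this theorem. However, the lower bound on $r_n$ behind it takes a four-step argument, similar to an earlier one of Zhang, Zhang, Shen, and Lin~\cite{ersav}, and requires a step size restriction of its own.

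In this paper, we replace that argument by a short induction on the inequality
\begin{equation*}
    \sqrt{f(\param_n)+C}-r_n\le\frac{L\dt}{2}\,(r_0-r_n),
\end{equation*}
where $\dt$ is the step size and $L$ is the Lipschitz constant of $\nabla f$. The inequality needs to be checked only when its left-hand side is positive. In that case the relaxation can only have helped, and the effective step size was at most $\dt$. To pass from $f$ to $\sqrt{f+C}$ we use the concavity of the square root, an idea taken from the analyses of unrelaxed schemes in~\cite{aepg,gaegd}. We recover every conclusion of \cite[Theorem~4.5]{source}, with the same constants, for a larger range of step sizes.

Section~\ref{sec:preliminaries} recalls the scheme and the earlier proofs. Section~\ref{sec:analysis} proves the theorem and applies it to N-RSAV, and Section~\ref{sec:conclusion} concludes.

We write $\|\cdot\|$ for the Euclidean norm, $\I$ for the identity matrix, and $\A\preceq\B$ when $\A$ and $\B$ are symmetric and $\B-\A$ is positive semidefinite.

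\section{Preliminaries: the RSAV scheme and its existing analyses}
\label{sec:preliminaries}

\subsection{RSAV scheme}

Fix $\param_0\in\R^d$, a step size $\dt>0$, and a constant $C$ with $\delta\coloneqq f_\ast+C>0$. At step $n$, a matrix $\op_n\succeq\bm 0$ is chosen, possibly depending on the iterates. Put
\begin{equation*}
    \A_n\coloneqq\I+\dt\,\op_n,\qquad
    g_n\coloneqq\sqrt{f(\param_n)+C}\ge\sqrt\delta,\qquad
    p_n\coloneqq\nabla f(\param_n)^\top\A_n^{-1}\nabla f(\param_n)\ge0.
\end{equation*}
Starting from $r_0=g_0$, the RSAV scheme~\cite{sav_opt,source} computes
\begin{equation}
\left\{\
\begin{aligned}
    &\tilr_{n+1}=\Bigl(1+\frac{\dt\,p_n}{2g_n^2}\Bigr)^{-1}r_n,\\
    &\param_{n+1}=\param_n-\alpha_n\A_n^{-1}\nabla f(\param_n),
    \qquad\alpha_n\coloneqq\dt\,\frac{\tilr_{n+1}}{g_n},\\
    &r_{n+1}=\xi_n\tilr_{n+1}+(1-\xi_n)g_{n+1},\qquad \xi_n\in[0,1].
\end{aligned}
\right.
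\label{eq:rsav}
\end{equation}
We call $\alpha_n$ the effective step size. By induction, $0<\tilr_{n+1}\le r_n$ for all $n$, and the first line of~\eqref{eq:rsav} rearranges to
\begin{equation}
    \alpha_np_n=2g_n(r_n-\tilr_{n+1}).
    \label{eq:identity}
\end{equation}
Throughout, we allow any choice of the relaxation parameters $\xi_n\in[0,1]$ for which
\begin{equation}
    r_{n+1}\le r_n .
    \label{eq:dissipation}
\end{equation}
In particular, the limit $r_\ast\coloneqq\lim_{n\to\infty}r_n\ge0$ exists.

\begin{remark}
In~\cite{source}, $\xi_n$ is required to satisfy
\begin{equation*}
    r_{n+1}^2\le\tilr_{n+1}^2+(r_n-\tilr_{n+1})^2+2\eta\,\tilr_{n+1}(r_n-\tilr_{n+1})
\end{equation*}
for a fixed $\eta\in[0,1)$. The right-hand side is nondecreasing in $\eta$ and equals $r_n^2$ at $\eta=1$, so this requirement implies~\eqref{eq:dissipation}. The unrelaxed SAV scheme, $\xi_n\equiv1$, also satisfies~\eqref{eq:dissipation}.
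\end{remark}

\subsection{Existing lower bounds for the auxiliary variable}
\label{subsec:existing}

For $\xi_n\equiv1$ and $\op_n=\bm 0$, the scheme~\eqref{eq:rsav} is the AEGD method of Liu and Tian. They bound $r_n$ from below by showing that $\sqrt{f+C}$ has a Lipschitz gradient and summing the Taylor remainders with the help of a discrete energy identity~\cite[Lemma~3.7]{aegd}. Liu, Nurbekyan, Tian, and Yang~\cite[Lemma~2.2]{aepg} and Feng and Liu~\cite[Theorem~2.2 and Lemma~3.3]{gaegd} use concavity in place of the Lipschitz estimate, for preconditioned and generalized versions of AEGD, respectively. These two arguments are the closest to ours. Neither treats relaxation. For AEGD, the estimate of~\cite{gaegd} reads
\begin{equation}
    g_n-r_n\le\frac{L\dt}{4\sqrt\delta}\,(r_0^2-r_n^2),
    \label{eq:quadratic}
\end{equation}
which gives $r_\ast>0$ when $\dt<4\delta/(Lr_0^2)$.

For the relaxed scheme, \cite[Theorem~3.2]{ersav} and \cite[Lemma~4.4]{source} extend the method of~\cite{aegd}. They expand $g_n-r_n$ into Taylor remainders weighted by products of relaxation parameters, bound $\sum_n\|\param_{n+1}-\param_n\|^2$, distinguish cases according to the behavior of the scheme for large $n$, and sum a second time over the tail. In~\cite{source}, this yields $r_\ast\ge\sqrt\delta/2$ provided that
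\begin{equation}
    \dt\le C_1\coloneqq\frac{(1-\eta)\delta}{Lr_0^2}.
    \label{eq:C1}
\end{equation}
None of the results in this subsection is used below.

\section{Convergence analysis}
\label{sec:analysis}

We treat a general operator $\op_n$ first and the Nystr\"om operator afterwards. The hypotheses on $f$ are the following.

\begin{definition}[$L$-smoothness]
For $L>0$, we call $f$ $L$-smooth if $\|\nabla f(\param)-\nabla f(\bm\phi)\|\le L\|\param-\bm\phi\|$ for all $\param,\bm\phi\in\R^d$.
\end{definition}

An $L$-smooth function satisfies the descent inequality~\cite[Lemma~1.2.3]{nesterov}
\begin{equation}
    f(\bm\phi)\le f(\param)+\nabla f(\param)^\top(\bm\phi-\param)+\frac L2\|\bm\phi-\param\|^2 .
    \label{eq:smooth}
\end{equation}
Taking $\bm\phi=\param-\nabla f(\param)/L$ and using $f(\bm\phi)\ge f_\ast$ gives
\begin{equation}
    \|\nabla f(\param)\|^2\le2L\bigl(f(\param)-f_\ast\bigr).
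    \label{eq:gradient}
\end{equation}

\begin{definition}[PL condition]
We say that $f$ satisfies the PL condition with constant $\mu>0$ if $\|\nabla f(\param)\|^2\ge2\mu\bigl(f(\param)-f_\ast\bigr)$ for all $\param\in\R^d$.
\end{definition}

By~\eqref{eq:gradient}, we have $\mu\le L$ unless $f$ is constant. In that trivial case the iterates do not move and every $\mu$ qualifies, so we agree to take $\mu\le L$.

\subsection{Results for a general operator}

All the work specific to RSAV is contained in the next lemma.

\begin{lemma}
\label{lem:main}
Let $f$ be $L$-smooth, and let $\dt\le\sqrt\delta/(Lr_0)$. Then, for all $n\ge0$,
\begin{equation*}
    \alpha_n\le\frac1L,\qquad
    f(\param_n)-f(\param_{n+1})\ge\frac{\alpha_np_n}{2},\qquad
    r_n\ge\frac{g_n}{2}.
\end{equation*}
In particular, $r_\ast\ge\sqrt\delta/2$.
\end{lemma}

\begin{proof}
Since $\A_n\succeq\I$, we have $\|\A_n^{-1}\nabla f(\param_n)\|^2\le p_n$, so~\eqref{eq:smooth} gives
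\begin{equation}
    g_n^2-g_{n+1}^2=f(\param_n)-f(\param_{n+1})\ge\Bigl(1-\frac{L\alpha_n}{2}\Bigr)\alpha_np_n .
    \label{eq:descent}
\end{equation}
As $\alpha_n\le\dt\,r_0/\sqrt\delta\le1/L$, the first two claims follow, and $g_{n+1}\le g_n$.

Put $\varepsilon\coloneqq L\dt/2\le\sqrt\delta/(2r_0)\le1/2$. We show by induction that
\begin{equation}
    g_n-r_n\le\varepsilon(r_0-r_n).
    \label{eq:invariant}
\end{equation}
This implies the third claim, because $\varepsilon r_0\le\sqrt\delta/2\le g_n/2$.

Both sides of~\eqref{eq:invariant} vanish for $n=0$. Suppose that it holds for $n$. If $r_{n+1}\ge g_{n+1}$, it holds for $n+1$ because $r_{n+1}\le r_0$. Otherwise, since $r_{n+1}$ lies between $\tilr_{n+1}$ and $g_{n+1}$,
\begin{equation*}
    \tilr_{n+1}\le r_{n+1}<g_{n+1}\le g_n .
\end{equation*}
Hence $\alpha_n\le\dt$, and~\eqref{eq:descent} and~\eqref{eq:identity} give
\begin{equation*}
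    g_n-g_{n+1}\ge\frac{g_n^2-g_{n+1}^2}{2g_n}
    \ge(1-\varepsilon)(r_n-\tilr_{n+1})
    \ge(1-\varepsilon)(r_n-r_{n+1}).
\end{equation*}
Therefore $g_{n+1}-r_{n+1}\le g_n-r_n+\varepsilon(r_n-r_{n+1})\le\varepsilon(r_0-r_{n+1})$.
\end{proof}

We can now prove \cite[Theorem~4.5]{source}. The constants $\tilr_\ast$ and $q$ below are those of~\cite{source}, and the additional hypothesis~\eqref{eq:C1} made there is omitted.

\begin{theorem}
\label{thm:main}
Let $f$ be $L$-smooth, let $\bm 0\preceq\op_n\preceq M\I$ for all $n$ and some $M>0$, and let
\begin{equation}
    \dt\le\frac{\sqrt\delta}{L\sqrt{f(\param_0)+C}} .
    \label{eq:stepsize}
\end{equation}
Then the iterates of the RSAV scheme~\eqref{eq:rsav}, subject to~\eqref{eq:dissipation}, have the following properties.
\begin{enumerate}
\item[(i)] For all $n$, $f(\param_{n+1})\le f(\param_n)$, and $\|\nabla f(\param_n)\|\to0$ as $n\to\infty$.
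\item[(ii)] Under the PL condition, $\param_n$ converges to a point $\param_\infty$ with $f(\param_\infty)=f_\ast$.
\item[(iii)] Under the PL condition, $f(\param_{n+1})-f_\ast\le q\bigl(f(\param_n)-f_\ast\bigr)$ for all $n$, where
\begin{equation*}
    q\coloneqq1-\frac{\mu\tilr_\ast\dt}{(1+\dt M)\sqrt{f(\param_0)+C}}\in(0,1),
    \qquad
    \tilr_\ast\coloneqq\frac{r_\ast}{1+\dt\,L\bigl(f(\param_0)-f_\ast\bigr)/\delta}.
\end{equation*}
\end{enumerate}
\end{theorem}

\begin{proof}
Write $w_n\coloneqq f(\param_n)-f_\ast\ge0$. By Lemma~\ref{lem:main}, $w_n$ is nonincreasing and $\tilr_\ast>0$. The bounds on $\op_n$ and~\eqref{eq:gradient} give
\begin{equation}
    \frac{\|\nabla f(\param_n)\|^2}{1+\dt M}\le p_n\le\|\nabla f(\param_n)\|^2\le2Lw_n .
    \label{eq:p}
\end{equation}
Inserting $p_n\le2Lw_0$, $g_n^2\ge\delta$, and $r_n\ge r_\ast$ into the first line of~\eqref{eq:rsav} yields $\tilr_{n+1}\ge\tilr_\ast$. Since $g_n\le r_0$, we get $\tilr_\ast\dt/r_0\le\alpha_n\le1/L$. Thus Lemma~\ref{lem:main} and~\eqref{eq:p} imply
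\begin{equation}
    w_n-w_{n+1}\ge\frac\gamma2\,\|\nabla f(\param_n)\|^2,
    \qquad
    \gamma\coloneqq\frac{\tilr_\ast\dt}{(1+\dt M)\,r_0}\in\Bigl(0,\frac1L\Bigr).
    \label{eq:decrease}
\end{equation}
What remains is the classical argument for gradient descent~\cite{polyak,karimi}.

\medskip\noindent\emph{Proof of (i).}
Monotonicity was noted above. Summing~\eqref{eq:decrease} gives $\sum_n\|\nabla f(\param_n)\|^2\le2w_0/\gamma$, so the gradients tend to zero.

\medskip\noindent\emph{Proof of (ii) and (iii).}
The PL condition turns~\eqref{eq:decrease} into $w_{n+1}\le(1-\mu\gamma)w_n=qw_n$, and $0<q<1$ because $0<\mu\le L$. This is (iii). Consequently,
\begin{equation*}
    \|\param_{n+1}-\param_n\|^2\le\alpha_n^2p_n\le\frac{2w_n}{L}\le\frac{2w_0}{L}\,q^n .
\end{equation*}
The step lengths are therefore summable, and $\param_n$ has a limit $\param_\infty$. Since $w_n\to0$, continuity gives $f(\param_\infty)=f_\ast$.
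\end{proof}

\begin{remark}
The estimate~\eqref{eq:invariant} is linear in $r_n$, unlike~\eqref{eq:quadratic}, because the second-order term of~\eqref{eq:smooth} is absorbed into the first-order term and not summed separately. This is why the step size condition that gives descent also gives $r_\ast>0$. The bound~\eqref{eq:stepsize} exceeds $C_1$ by the factor $r_0/\bigl((1-\eta)\sqrt\delta\bigr)$, which is at least $100$ for the value $\eta=0.99$ used in~\cite{source}.
\end{remark}

\begin{remark}
The constant $q$ involves the limit $r_\ast$, but Lemma~\ref{lem:main} also gives an explicit rate. By~\eqref{eq:p} and $w_n\le g_n^2$, we have $\dt\,p_n/(2g_n^2)\le L\dt\le1$. Hence $\tilr_{n+1}\ge r_n/2\ge g_n/4$, that is, $\alpha_n\ge\dt/4$. Using this bound in the derivation of~\eqref{eq:decrease} shows that (iii) also holds with $1-\mu\dt/\bigl(4(1+\dt M)\bigr)$ in place of $q$.
\end{remark}

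\subsection{Result for N-RSAV}

For completeness, we deduce the guarantee for N-RSAV, as in \cite[Section~4.2]{source}. Let $\Hess=\nabla^2f(\param_n)$, and let $\bm S\in\R^{d\times m}$ consist of $m$ randomly selected columns of $\I$. N-RSAV is the scheme~\eqref{eq:rsav} with
\begin{equation*}
    \op_n=\Hess\bm S\,\bigl[(\bm S^\top\Hess\bm S)_+\bigr]^\dagger\,\bm S^\top\Hess ,
\end{equation*}
where $(\cdot)_+$ replaces negative eigenvalues by zero and $\dagger$ denotes the Moore--Penrose pseudoinverse.

\begin{corollary}
Let $f$ be convex, $L$-smooth, and twice differentiable, and let $\dt$ satisfy~\eqref{eq:stepsize}. Then the conclusions of Theorem~\ref{thm:main} hold for N-RSAV with $M=L$, for every outcome of the sampling.
\end{corollary}

\begin{proof}
The assumptions give $\bm 0\preceq\Hess\preceq L\I$, so $\bm S^\top\Hess\bm S$ has no negative eigenvalues. We use the standard projection form of the Nystr\"om approximation~\cite{gittens}. With $\B\coloneqq\Hess^{1/2}\bm S$, the matrix $\bm P\coloneqq\B(\B^\top\B)^\dagger\B^\top$ is an orthogonal projection and $\op_n=\Hess^{1/2}\bm P\Hess^{1/2}$. Hence $\bm 0\preceq\op_n\preceq\Hess\preceq L\I$, and Theorem~\ref{thm:main} applies.
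\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We derived the convergence theorem of~\cite{source} from the descent inequality and one scalar induction. The proof needs no smoothness estimate for $\sqrt{f+C}$, no discrete energy identity, and no expansion over past relaxation parameters. Convergence of the iterates follows directly from the linear rate. About the relaxation, we used only that $r_{n+1}$ lies between $\tilr_{n+1}$ and $g_{n+1}$ and does not exceed $r_n$.

Like the original theorem, the result is limited to step sizes $\dt\le1/L$. It does not explain the acceleration observed in~\cite{source} for large step sizes, which would require using how well $\op_n$ approximates the Hessian.

\end{document}
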